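\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Wb}{\mathbf{W}}

\begin{document}

\begin{center}
{\large\bf A Short Proof of the Oracle Rate Theorem for\\[2pt]
Iterative Neighborhood Smoothing in Multi-layer Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
The main theorem of Guo, Li, Wang and Zhou (2026) states that, under a separation condition, one step of their Multi-layer Iterative Connection Probability Estimation (MICE) method turns a warm start into an estimator with the oracle rate. We prove this theorem as stated by a single pigeonhole count. The count shows that the separation condition cannot hold once the numbers of nodes and layers are large, so the theorem is asymptotically vacuous. We therefore also prove its conclusion, in the stronger entrywise norm, under gap conditions that can be satisfied. That argument needs only the triangle inequality and Hoeffding's inequality. Neither proof uses the oracle bound that precedes the theorem in the original work, and we show that this bound, as printed, fails for a fixed Lipschitz graphon. Two corrected versions are given.

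\vspace{9pt}
\noindent{\it Key words and phrases:}
Multi-layer networks, Graphon estimation, Neighborhood smoothing, Separation condition.
\end{quotation}

\section{Introduction}

A multi-layer network records several kinds of relation on one set of nodes \citep{kivela}. Its basic parameters are the connection probabilities, one for each pair of nodes in each layer. Each is observed through a single Bernoulli trial, so an estimator must pool observations from similar nodes and similar layers. The multi-layer graphon model \citep{chandna,he} describes this similarity through latent positions.

Neighborhood smoothing estimators are of two kinds. One-step methods select neighbors directly from the observed edges; see \citet{zhang} for one layer and \citet{he} for several. Iterative methods select neighbors from a current estimate and then average again. They were proposed for one layer by \citet{qin} and extended to $K$ layers on $n$ nodes by \citet{guo}, under the name MICE. The main result of \citet{guo}, their Theorem~3, asserts that under a separation condition one MICE step has mean squared error of order $\log n/n+\log K/K$. Their route goes through a bound for an oracle estimator, involving seven pairs of tail constants, and then through recovery of the oracle's neighborhoods. The proofs and auxiliary lemmas are in a supplement that we have not seen, so our comparisons refer to the arXiv main text. We know of no other proof.

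Closely related averages appear in matrix and tensor completion. \citet[Lemma~5.1]{borgs} and \citet[Lemma~5.1]{shah} analyze them by separating a uniform bias from the noise of an independent sample, and our Theorem~\ref{thm:oracle}(a) follows this standard pattern. \citet{sadhukhan} study two-sided averages with Euclidean neighbors, and their entrywise bounds display the loss in passing from mean square to uniform closeness. Bounding the total weight that one point receives from the others is an idea of \citet{stone}. Points that receive a large weight are the \emph{hubs} of \citet{radovanovic}.

This paper makes three contributions.
\begin{itemize}
\item First, we prove Theorem~3 of \citet{guo}, with no added hypothesis, by a deterministic count. It requires no concentration inequality, oracle bound or recovery argument. It also shows why the statement is true: its separation condition is never met in large networks.
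\item Second, we give a short direct proof of the same rate, for every entry, under gap conditions that can be met.
\item Third, we show that Theorems~1 and~2 of \citet{guo} are false for the Euclidean neighborhoods defined there, and we correct them. This is why our proofs avoid the original route.
\end{itemize}

Section~\ref{sec:method} recalls the model and the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Materials below. The proof of the main theorem, in Section~\ref{sec:mainproof}, is independent of the others.

\section{Methodology}\label{sec:method}

\subsection{Notation and model}

Let $n,K\ge2$, and let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ be independent and uniform on $[0,1]$. For a function $f:[0,1]^3\to[0,1]$ that is symmetric in its first two arguments, put $\cP_{ijk}=f(\xi_i,\xi_j,\eta_k)$ and $\Pb^k=\cP_{\cdot\cdot k}$. Given the latent positions, the edges $\cA_{ijk}=\cA_{jik}$, $i<j$, are independent Bernoulli variables with means $\cP_{ijk}$, and $\cA_{iik}=0$. We write $\|\cdot\|_\infty$ for the largest absolute entry, and
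\[
h_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad
h_K=\Big(\frac{\log K}{K}\Big)^{1/2},\qquad
\omega=\Big\{\frac{2\log n+\log K}{n(\log n)K(\log K)}\Big\}^{1/2}.
\]
The \emph{oracle rate} is $h_n^2+h_K^2+\omega$. Since $\omega=O((nK)^{-1/2})$, it has the same order as $h_n^2+h_K^2$.

\subsection{Iterative connection probability estimation}

As in \citet{guo}, the neighborhood sizes are integers $s_i=D_i(n\log n)^{1/2}$ and $t_k=G_k(K\log K)^{1/2}$. The tuning constants $D_i$ and $G_k$ lie in a fixed interval $[D^{-1},D]$. A \emph{configuration} $\cT$ consists of sets $\cT_i^k\subset[n]\setminus\{i\}$ of size $s_i$ and sets $\cT^k\subset[K]$ of size $t_k$ with $k\in\cT^k$. It acts on a tensor $\mathcal X$ by
\begin{equation}\label{eq:avg}
(\cT\mathcal X)_{ijk}=\frac1{s_is_jt_k}\sum_{k'\in\cT^k}\ \sum_{i'\in\cT_i^{k'}}\ \sum_{j'\in\cT_j^{k'}}\mathcal X_{i'j'k'}.
\end{equation}
Define node and layer distances by
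\[
\rho^k_{ii'}=n^{-1/2}\|\Pb^k_{i\cdot}-\Pb^k_{i'\cdot}\|_2,\qquad
\rho_{kk'}=n^{-1}\|\Pb^k-\Pb^{k'}\|_F .
\]
In the oracle configuration $\cS$, the set $\cS_i^k$ holds the $s_i$ other nodes nearest to $i$ in layer $k$, and $\cS^k$ holds $k$ and the $t_k-1$ other layers nearest to it. Ties are broken by any fixed rule. The oracle estimator is $\widetilde\cP=\cS\cA$.

One MICE step computes the same distances from a warm start $\widehat\cP^{(0)}$ in place of $\cP$. It forms the resulting configuration $\widehat\cS$ and returns $\widehat\cP_{\rm new}=\widehat\cS\cA$.

\section{Theoretical Properties}\label{sec:theory}

The smoothness assumptions are those of \citet{guo}. The graphon and the partitions may depend on $n$ and $K$.

\begin{assumption}\label{as:lip}
There are partitions $\mathcal I$ and $\mathcal J$ of $[0,1]$ into intervals, and constants $L_n,L_K>0$, such that on each cell of $\mathcal I\times\mathcal I\times\mathcal J$ the function $f$ is $L_n$-Lipschitz in each of its first two arguments and $L_K$-Lipschitz in the third.
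\end{assumption}

\begin{assumption}\label{as:len}
As $n,K\to\infty$, $\min_{I\in\mathcal I}|I|/h_n\to\infty$ and $\min_{J\in\mathcal J}|J|/h_K\to\infty$.
\end{assumption}

Fix positive constants $C,C',C_1,C_1',C_*,C_*',C_{10},C_{11}$, and put
\begin{align*}
\Delta_n&=\{C+(C_1+4)^{1/2}\}h_n,&\alpha&=L_n\Delta_n,\\
\Delta_K&=\{C'+(C_1'+4)^{1/2}\}h_K,&\beta&=L_K\Delta_K.
\end{align*}
Call nodes $i,i'$ \emph{close} in layer $k$ if $\|\Pb^k_{i\cdot}-\Pb^k_{i'\cdot}\|_\infty\le\alpha$. Call layers $k,k'$ \emph{close} if $\|\Pb^k-\Pb^{k'}\|_\infty\le\beta$. A configuration is \emph{local} if every member of $\cT_i^k$ is close to $i$ in layer $k$ and every member of $\cT^k$ is close to $k$. Let $\Omega$ be the event that a local configuration exists. The following is a version of Lemma~1 of \citet{zhang}, which we reprove below.

\begin{lemma}\label{lem:occ}
Let Assumptions~\ref{as:lip} and~\ref{as:len} hold, with $C\ge\max_iD_i$ and $C'\ge\max_kG_k$. For all large $n$ and $K$, $\Pr(\Omega)\ge1-n^{-C_1/4}-K^{-C_1'/4}$.
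\end{lemma}

Our first two theorems are conditional on the latent positions. They apply equally to any fixed probability tensor with symmetric layers.

\begin{theorem}\label{thm:oracle}
Fix the latent positions. There is a constant $c=c(D,C_*,C_*')$ such that each of the following holds outside an event of probability at most $2n^{-C_*'}K^{-C_*}$.
\begin{itemize}
\item[(a)] Let $\cT$ be a configuration independent of $\cA$. Whenever $\cT$ is local,
\begin{equation}\label{eq:sup}
\|\cT\cA-\cP\|_\infty\le2\alpha+\beta+cn^{-1/2}.
\end{equation}
\item[(b)] Suppose that $\Omega$ holds, and let $M=\max_{k,i'}\sum_i\mathbb I(i'\in\cS_i^k)/s_i$. For every $k$,
\[
n^{-1}\|\widetilde\Pb^k-\Pb^k\|_F\le(1+M^{1/2})\alpha+\beta+cn^{-1/2}.
\]
\end{itemize}
\end{theorem}

The square of the right side of \eqref{eq:sup} is $O(h_n^2+h_K^2)$. Thus an oracle that selects uniformly close neighbors attains the oracle rate at every entry. The bound is also robust. Replacing at most $e$ of the triples in \eqref{eq:avg}, even after seeing $\cA$, changes the average by at most $e/(s_is_jt_k)$. For the tolerance $e(n,K)$ in Theorem~2 of \citet{guo}, this change is $O(h_n+h_K+\omega^{1/2})$. Hence that theorem holds when errors are counted against a local oracle.

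By part (b), the Euclidean oracle $\widetilde\cP$ attains the oracle rate when $M$ is bounded. Since $M\le D/h_n$, its mean squared error is $O(h_n+h_K^2)$ in any case. Theorem~1 of \citet{guo} claims the oracle rate with no condition on $M$, and the next result shows that this is too strong.

\begin{proposition}\label{prop:counter}
There are a fixed graphon $f:[0,1]^3\to[1/8,3/4]$, $1$-Lipschitz in each argument, and a sequence $n=K\to\infty$ along which, with probability tending to one,
\[
\min_k\frac{\|\widetilde\Pb^k-\Pb^k\|_F^2}{n^2}\ge\frac{n^{-2/3}}{729\log n}.
\]
\end{proposition}

This graphon satisfies both assumptions for any sufficiently coarse partitions, and the oracle rate at $K=n$ is of order $\log n/n$. The proposition therefore contradicts Theorem~1 of \citet{guo}. Taking $\widehat\cS=\cS$, it also contradicts their Theorem~2.

We turn to the MICE step. The accuracy of the warm start is measured by
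\begin{equation}\label{eq:warm}
\max_{i,k}\frac1n\sum_{j=1}^n\big(\widehat\cP^{(0)}_{ijk}-\cP_{ijk}\big)^2\le\varepsilon^2,\qquad \varepsilon=\{C_{10}E(n,K)\}^{1/2}.
\end{equation}
Call nodes $i,i'$ \emph{far} in layer $k$ if $\rho^k_{ii'}>\alpha+4\varepsilon$. Call layers $k,k'$ \emph{far} if $\rho_{kk'}>\beta+4\varepsilon$.

\begin{theorem}\label{thm:gap}
Fix latent positions for which $\Omega$ holds, and assume one of the following.
\begin{itemize}
\item[(i)] For all $i$ and $k$, every node outside $\cS_i^k\cup\{i\}$ is far from $i$ in layer $k$, and every layer outside $\cS^k$ is far from $k$.
\item[(ii)] Any two nodes in a layer, and any two layers, are either close or far, and $\widehat\cP^{(0)}$ is independent of $\cA$.
\end{itemize}
Then, outside an event of probability at most $2n^{-C_*'}K^{-C_*}$, the bound \eqref{eq:warm} implies
\[
\|\widehat\cP_{\rm new}-\cP\|_\infty\le2\alpha+\beta+cn^{-1/2}.
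\]
\end{theorem}

Both conditions can hold when $\varepsilon$ tends to zero arbitrarily slowly. Condition (i) allows any dependence of the warm start on $\cA$, but it is rigid. With $s_i\equiv s$ and $t_k\equiv t$, it holds for large block tensors with node blocks of size $s+1$ and layer groups of size $t$, provided the distances between different blocks and between different groups stay bounded away from zero. Condition (ii) covers the random design. Its dichotomy holds with probability tending to one for every fixed multi-layer stochastic block model, where each distance is either zero or bounded away from zero.

We now state the main theorem of \citet{guo}, with their hypotheses and conclusion.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:len} hold. Suppose that \eqref{eq:warm} holds with probability at least $1-n^{-C_{11}}$, where
\begin{equation}\label{eq:growth}
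E(n,K)/(h_n^2+h_K^2+\omega)\to\infty\qquad\text{as }n,K\to\infty.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa=\min\big\{|\cP_{ijk}-\cP_{i''jk''}|:\ i,j\in[n],\ k\in[K],\ k'\in\cS^k,\ i''\notin\cS_i^{k'},\ k''\notin\cS^k\big\},
\end{equation}
and let $\tilde C_1,\tilde C_2,\tilde C_3$ be sufficiently large constants. If
\begin{equation}\label{eq:sep}
\kappa^2\ge8\alpha^2+8\beta^2+20C_{10}E(n,K),
\end{equation}
then, with probability at least $1-2n^{-C_1/4}-2K^{-C_1'/4}-14n^{-C_*'}K^{-C_*}-n^{-C_{11}}$, every layer $k$ satisfies
\begin{equation}\label{eq:rate}
\frac{\|\widehat\Pb^k_{\rm new}-\Pb^k\|_F^2}{n^2}\le\tilde C_1\frac{\log n}{n}+\tilde C_2\frac{\log K}{K}+\tilde C_3\,\omega .
\end{equation}
\end{theorem}

Since $\kappa$ is random, the probability can be read jointly or conditionally on \eqref{eq:sep}. We settle both readings by showing that \eqref{eq:sep} and the failure of \eqref{eq:rate} never occur together. The point is that, for all large $n$ and $K$, every tensor with entries in $[0,1]$ has
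\begin{equation}\label{eq:count}
\kappa\le4D(h_n+h_K),
\end{equation}
whereas \eqref{eq:growth} and \eqref{eq:sep} demand a gap of larger order. Theorem~\ref{thm:main} is thus true, but it gives no guarantee for large networks.

Definition \eqref{eq:kappa} compares entries only across different layers. One might instead separate nodes and layers one at a time, as a recovery argument requires. Let $\kappa_0$ be the least of all $|\cP_{ijk}-\cP_{i''jk}|$ with $i''\notin\cS_i^k\cup\{i\}$ and all $|\cP_{ijk}-\cP_{ijk''}|$ with $k''\notin\cS^k$. Since $(x+4\varepsilon)^2\le5x^2+20\varepsilon^2$, condition \eqref{eq:sep} for $\kappa_0$ implies condition (i) of Theorem~\ref{thm:gap}. In the setting of Lemma~\ref{lem:occ}, that theorem then gives \eqref{eq:rate} directly, with the stated probability and without using \eqref{eq:growth}. Condition (i) escapes the obstruction \eqref{eq:count} because it asks for separation in mean square rather than at every entry.

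\section{Conclusion}\label{sec:conclusion}

The main theorem on MICE follows from a count of how many separated values fit in the unit interval. The rate itself follows from two properties of the selected neighborhoods: they are uniformly close, and they do not depend on the edges being averaged. Euclidean nearest neighbors need not have the first property, even when they are computed from the true probabilities.

Two questions remain. We have not proved the oracle rate for a warm start computed from the same data, except under the rigid condition (i). It would also be useful to know whether limiting the number of neighborhoods to which a node may belong, as Theorem~\ref{thm:oracle}(b) suggests, improves the algorithm.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

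Put $s=\max_is_i\le Dnh_n$ and $t=\max_kt_k\le DKh_K$. By \eqref{eq:growth}, there is $N_0$ such that for all $n,K\ge N_0$,
\begin{equation}\label{eq:N0}
s<n-1,\qquad t<K,\qquad 20C_{10}E(n,K)>16D^2(h_n+h_K)^2 .
\end{equation}
If $\min(n,K)<N_0$, then \eqref{eq:rate} holds surely for $\tilde C_1,\tilde C_2\ge N_0/\log2$, because its left side is at most $1$.

Let $n,K\ge N_0$. The set in \eqref{eq:kappa} is nonempty, so $\kappa\le1$. To prove \eqref{eq:count} we may assume $\kappa>0$. Cover $[0,1]$ by $\lfloor1/\kappa\rfloor+1\le2/\kappa$ disjoint half-open intervals of length $\kappa$. Assign each of the $nK$ pairs $(i,k)$ to the interval containing $\cP_{i1k}$.

If $(i'',k'')$ shares an interval with $(i,k)$, then $|\cP_{i1k}-\cP_{i''1k''}|<\kappa$. Taking $j=1$ and $k'=k$ in \eqref{eq:kappa}, we see that $i''\in\cS_i^k\cup\{i\}$ or $k''\in\cS^k$. This holds whether or not $i''=i$ is admitted in the minimum. Each interval therefore receives at most $(s+1)K+nt$ pairs, and so
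\[
nK\le\frac2\kappa\{(s+1)K+nt\},\qquad\text{whence}\qquad
\kappa\le2\Big(\frac{s+1}n+\frac tK\Big)\le4D(h_n+h_K).
\]
By \eqref{eq:N0}, $\kappa^2<20C_{10}E(n,K)$, so \eqref{eq:sep} fails. Hence, for all $n$ and $K$, the event that \eqref{eq:sep} holds and \eqref{eq:rate} fails is empty. \qed

\section{Proofs of Lemma~\ref{lem:occ} and Theorems~\ref{thm:oracle} and~\ref{thm:gap}}

We use the inequality of \citet{hoeffding}: for independent $Z_e\in[0,1]$, real weights $w_e$ and $y>0$,
\[
\Pr\Big\{\sum_ew_e(Z_e-\mathbb EZ_e)\ge y\Big\}\le\exp\Big(-2y^2\Big/\sum_ew_e^2\Big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
Put $a=(C_1+4)^{1/2}$, and let $I\in\mathcal I$ contain $\xi_i$. For large $n$, the window $I\cap[\xi_i-\Delta_n,\xi_i+\Delta_n]$ has length at least $\Delta_n$. Every node in it is close to $i$ in every layer. Given $\xi_i$, the number of other nodes in the window is binomial, with mean at least $n\Delta_n-1\ge s_i+anh_n/2$. By Hoeffding's inequality, it is less than $s_i$ with probability at most $n^{-a^2/2}$. Summing over $i$ gives $n^{-1-C_1/2}\le n^{-C_1/4}$. The same argument applies to the layers.
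\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We first show that any configuration $\cT$ independent of $\cA$ satisfies
\begin{equation}\label{eq:noise}
\Pr\big(\|\cT\cA-\cT\cP\|_\infty>cn^{-1/2}\big)\le2n^{-C_*'}K^{-C_*}.
\end{equation}
Condition on $\cT$, fix $(i,j,k)$, and put $N=s_is_jt_k$. In $(\cT\cA-\cT\cP)_{ijk}$, the triples with $i'=j'$ contribute at most $1/s_i$ in absolute value. The rest is a weighted sum of independent centered edges. Each undirected edge occurs at most twice, so the weights are at most $2/N$. They sum to at most $1$, so their squares sum to at most $2/N$. By Hoeffding's inequality, the weighted sum exceeds $(x/N)^{1/2}$ in absolute value with probability at most $2e^{-x}$.

Take $x=(2+C_*')\log n+(1+C_*)\log K$ and sum over the $n^2K$ entries. Since $N\ge D^{-3}n(\log n)(K\log K)^{1/2}$, we have $1/s_i+(x/N)^{1/2}\le cn^{-1/2}$ for all $n,K\ge2$. This proves \eqref{eq:noise}, and it remains to bound the bias.

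(a) If $\cT$ is local, every triple in \eqref{eq:avg} satisfies
\[
|\cP_{i'j'k'}-\cP_{ijk}|\le|\cP_{i'j'k'}-\cP_{ij'k'}|+|\cP_{ij'k'}-\cP_{ijk'}|+|\cP_{ijk'}-\cP_{ijk}|\le2\alpha+\beta .
\]
Hence $\|\cT\cP-\cP\|_\infty\le2\alpha+\beta$.

(b) On $\Omega$, the nearest nodes selected by $\cS$ are within distance $\alpha$, and the nearest layers are within distance $\beta$. Fix $k'\in\cS^k$, write $\Pb=\Pb^{k'}$, and let $\Wb_{ii'}=\mathbb I(i'\in\cS_i^{k'})/s_i$. Then $\|\Wb\Pb-\Pb\|_F\le n\alpha$ and $\|\Pb-\Pb^k\|_F\le n\beta$. The rows of $\Wb$ sum to $1$ and its columns to at most $M$, so Jensen's inequality gives $\|\Wb z\|_2^2\le M\|z\|_2^2$ for all $z$. Therefore
\[
\Wb\Pb\Wb^\top-\Pb^k=(\Wb\Pb-\Pb)+\Wb(\Wb\Pb-\Pb)^\top+(\Pb-\Pb^k)
\]
has Frobenius norm at most $n\{(1+M^{1/2})\alpha+\beta\}$. Its average over $k'\in\cS^k$ is the $k$th layer of $\cS\cP-\cP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
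Suppose that \eqref{eq:warm} holds. By the triangle inequality, each estimated distance is within $2\varepsilon$ of the true one. A close node thus has estimated distance at most $\alpha+2\varepsilon$, and a far node has estimated distance greater than $\alpha+2\varepsilon$. The same holds for layers, with $\beta$ in place of $\alpha$. So the algorithm ranks every close candidate ahead of every far one.

Under (i), all other nodes close to $i$ lie in $\cS_i^k$. On $\Omega$ there are at least $s_i$ of them, so they fill $\cS_i^k$, and the remaining nodes are far. The same holds for layers. Hence $\widehat\cS=\cS$ is local, and Theorem~\ref{thm:oracle}(a) applies with $\cT=\cS$.

Under (ii), every candidate is close or far, and on $\Omega$ there are enough close ones. Hence $\widehat\cS$ is local. It is independent of $\cA$, so Theorem~\ref{thm:oracle}(a) applies with $\cT=\widehat\cS$.
\end{proof}

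\section{Proof of Proposition~\ref{prop:counter}}

We make the rows of many nodes nearly orthogonal perturbations of one common row. These nodes then choose their neighbors in a small hub whose rows are nearer to the common one. A bump on the edges inside the hub hardly affects the distances, but it biases all the resulting averages.

\medskip\noindent\emph{The graphon.}
For $m\ge1$, suppressing the index $m$, put
\[
\mu=4^{-m},\qquad n=\lceil\exp(\mu^{-6})\rceil,\qquad \delta=n^{-1/2},\qquad\lambda=\mu^2\delta,\qquad\theta=\mu^2n^{-1/3}.
\]
Split $X_m=[\mu,2\mu]$ into $H=[\mu,\mu+\theta]$ and $U=(\mu+\theta,2\mu]$. Define
\begin{gather*}
p(u)=\{1-\operatorname{dist}(u,U)/\lambda\}_+,\qquad q(u)=(2-|u-\mu|/\theta)_+,\\
g_m(u,v)=\lambda p(u)p(v)\cos(uv/\lambda)+\theta q(u)q(v).
\end{gather*}
Each $g_m$ is symmetric, bounded by $1$ in absolute value, and $4$-Lipschitz in each argument. It vanishes unless both arguments lie in $(3\mu/4,3\mu)$, and these intervals are disjoint subsets of $(0,3/4)$. Let $\phi(u)$ be the Lebesgue measure of $[0,u]\setminus\bigcup_mX_m$, and set
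\[
F(u,v)=\phi(u)+\phi(v)+\sum_mg_m(u,v),\qquad f(u,v,w)=\{2+F(u,v)+w\}/8 .
\]
Then $f$ takes values in $[1/8,3/4]$ and is $1$-Lipschitz in each argument. Take $K=n$ and let $m\to\infty$. Writing $x\ll y$ for $x/y\to0$, and using $\mu^6\ge1/\log n$, we have
\[
\lambda\ll\delta\ll h_n\ll\theta\ll\mu,\qquad\theta^3\ll\mu\lambda^2\ll\delta^2 .
\]

\noindent\emph{The sample.}
Write $\langle y,z\rangle=n^{-1}\sum_jy(\xi_j)z(\xi_j)$, with norm $\|\cdot\|$, and let $\psi_u(v)=\lambda p(v)\cos(uv/\lambda)$. With probability tending to one, the following hold uniformly.
\begin{itemize}
\item[(E1)] Every interval in $[0,1]$ of length $\ell\ge\delta$ contains $(1+o(1))n\ell$ of the $\xi_j$.
\item[(E2)] For all sample points $u,u'$, $\langle\psi_u,\psi_{u'}\rangle=\int_0^1\psi_u\psi_{u'}+O(\lambda^2h_n)$.
\end{itemize}
For (E1), recall that a binomial variable $B$ satisfies $\Pr(|B-\mathbb EB|\ge\gamma\mathbb EB)\le2\exp(-\gamma^2\mathbb EB/3)$ for $0<\gamma\le1$ \citep[Corollary~2.3]{janson}. Apply this with $\gamma=1/\log n$ to each of $\lceil n^{3/4}\rceil$ equal subintervals of $[0,1]$. For (E2), condition on the two points, apply Hoeffding's inequality to the remaining terms, which are bounded by $\lambda^2$, and take a union bound over pairs.

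For $u,u'\in U$,
\[
\int_0^1\psi_u\psi_{u'}=\frac{\lambda^2}2\int_U\Big\{\cos\frac{(u-u')v}\lambda+\cos\frac{(u+u')v}\lambda\Big\}\,dv+O(\lambda^3),
\]
and $|\int_U\cos(bv/\lambda)\,dv|\le2\lambda/|b|\le2\mu^2$ when $|b|\ge\delta$. Hence sample points in $U$ satisfy
\[
\|\psi_u\|^2=(\tfrac12+o(1))\mu\lambda^2,\qquad
\langle\psi_u,\psi_{u'}\rangle=o(\mu\lambda^2)\quad\text{if }|u-u'|\ge\delta .
\]
Also $\|\theta q\|^2=O(\theta^3)=o(\mu\lambda^2)$ by (E1).

\medskip\noindent\emph{The neighbors.}
Let $u=\xi_i\in U$. Call $i'$ exceptional if $u'=\xi_{i'}$ is within $\delta$ of one of $u$, $\mu$, $\mu+\theta$ and $2\mu$. By (E1), there are $O(n\delta)=o(s_i)$ exceptional nodes. For every other $i'$ and every $k$,
\[
64(\rho^k_{ii'})^2=\|F(u,\cdot)-F(u',\cdot)\|^2\
\begin{cases}
=(\tfrac12+o(1))\mu\lambda^2,&u'\in H,\\
=(1+o(1))\mu\lambda^2,&u'\in U,\\
\ge\delta^2/5,&u'\notin X_m.
\end{cases}
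\]
Indeed, for $u'\in X_m$ the difference of the rows is $\psi_u-p(u')\psi_{u'}+\{q(u)-q(u')\}\theta q$, with $p(u')=0$ in the first case and $p(u')=1$ in the second. In the third case $|\phi(u)-\phi(u')|\ge\delta$, and this is the absolute difference of the rows at each of the at least $n/5$ sample points in $[3/4,1]$.

The hub $H$ contains $(1+o(1))n\theta\gg s_i$ nodes. So every member of $\cS_i^k$ lies in $H$ or is exceptional, however ties are broken. In particular, all members are within $\delta$ of $X_m$, and a fraction $1-o(1)$ of them lie in $H$.

\medskip\noindent\emph{The error.}
Let $\xi_i,\xi_j\in[3\mu/2,2\mu]$, so that $F(\xi_i,\xi_j)\le2\phi(\mu)+\lambda$. Since $q\ge1$ on $H$, neighbors $i'$ of $i$ and $j'$ of $j$ satisfy
\[
F(\xi_{i'},\xi_{j'})\ge2\phi(\mu)-2\delta-\lambda+\theta\,\mathbb I(\xi_{i'},\xi_{j'}\in H).
\]
Apply Lemma~\ref{lem:occ} with $C=C'=D$. With probability tending to one, $|\eta_k-\eta_{k'}|=8\rho_{kk'}\le8\beta=o(\theta)$ for all $k$ and all $k'\in\cS^k$. Hence $(\cS\cP-\cP)_{ijk}\ge(1-o(1))\theta/8$.

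By \eqref{eq:noise}, with probability tending to one, $\widetilde\cP_{ijk}-\cP_{ijk}\ge\theta/9$ for all such $i,j$ and all $k$. At least $n\mu/3$ nodes lie in $[3\mu/2,2\mu]$, by (E1). Therefore, for every $k$,
\[
\frac{\|\widetilde\Pb^k-\Pb^k\|_F^2}{n^2}\ge\frac{\mu^2\theta^2}{729}=\frac{\mu^6n^{-2/3}}{729}\ge\frac{n^{-2/3}}{729\log n},
\]
as claimed. \qed

\end{document}
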